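# Red-Green Lists Are Universal Detectors for Watermarking LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A red-green list detector only counts green items. We prove that it can nevertheless replace any model-agnostic watermark on any language model. Suppose a watermark has a small type I error $\alpha$, and an attacker who knows the key needs $m$ token substitutions to remove it. Then a fixed red-green detector, applied to random blocks of tokens, admits a watermarked model with exactly the same key-averaged distribution and no larger KL divergence from the original model. Its type I error is $\alpha^{1-\varepsilon}$, its type II error is larger by at most $\varepsilon$, and removal takes $c(\varepsilon)m$ substitutions. We make no independence or entropy assumption, and the competing watermark may use any detector and unlimited lookahead. At constant edit rates, single tokens suffice as blocks. For independent tokens we remove the constant loss: soft watermarking with one logit bias is asymptotically optimal among all model-agnostic watermarks. The general result is statistical, in that the sampler need not be efficient.

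## 1 Introduction

A watermark lets the provider of a large language model (LLM) recognize its own output. The available designs include red-green lists (Kirchenbauer et al., 2023), Gumbel and inverse transform sampling (Aaronson, 2023; Kuditipudi et al., 2023), pseudorandom codes (Christ and Gunn, 2024), and selection among drafts (Giboulot and Furon, 2024). They compete on how much they distort the model, how often detection errs, and how many edits they survive.

Cai et al. (2024) argue that the price of a watermark is the KL divergence of the keyed model from the original one. They minimize this price subject to a lower bound on the increase in green probability, and show that a constant logit bias is optimal. Their constraint presupposes the red-green detector. As they point out, other statistics can also carry a watermark, so their frontier might reflect the design rather than the problem. Later optimality results fix the detector, assume i.i.d. next-token distributions, or describe abstract optima (Appendix A). We ask: *Is there a language model on which some other detector achieves a substantially better trade-off than a red-green list?*

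For model-agnostic detectors and worst-case substitutions, the answer is no. In Section 2 we optimize over all such watermarks. Theorem 2.1 shows that a red-green detector matches each of them in distortion, nearly matches it in both errors, and loses only a constant factor in the number of edits. Theorem 2.2 gives explicit constants for the ordinary token-level list. For independent tokens, Theorem 2.5 shows that the program of Cai et al. gives the asymptotically exact price, with their green probability constraint equal to the tolerated edit rate. In Section 3 we bound the price of robustness on every model, and discuss other distortion criteria and other edits.

### 1.1 Model Setup

Fix a prompt, a finite vocabulary $\mathcal V$ and a length $T$. A language model is an arbitrary distribution $p$ on $\mathcal V^T$. We write $d$ for Hamming distance.

A watermark consists of a random key $K$, an acceptance set $A_K\subseteq\mathcal V^T$, and a distribution $q_K$ on $\mathcal V^T$ from which the output $Y$ is drawn. The watermarked model $q_K$ may depend on all of $p$. Its *price* is $\mathbb E D_{\rm kl}(q_K\|p)$. The *margin* of a text $y$ is $d(y,A_K^c)$, the least number of substitutions that makes the detector reject it.

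**Definition 1.1.** For an integer $1\le m\le T$, an *$(\alpha,\beta,m)$-watermark* satisfies
$$\mathbb P(y\in A_K)\le\alpha\ \text{ for every fixed } y,\qquad \mathbb P\big(d(Y,A_K^c)\ge m\big)\ge1-\beta .$$

The case $m=1$ is detection without edits. Throughout, $\lambda=\log(1/\alpha)$.

A *relabeling* $\pi=(\pi_1,\dots,\pi_T)$ applies a permutation $\pi_t$ of $\mathcal V$ at each position $t$.

**Definition 1.2.** A watermark is *label-blind* if $\pi A_K$ has the same law as $A_K$ for every relabeling $\pi$.

This is how we formalize model-agnostic detection. Guarantees stated through entropies or token probabilities hold for all relabelings of a model at once. Any scheme with such a guarantee can be made label-blind: add a uniform $\pi$ to the key, watermark $\pi p$, and undo $\pi$. This keeps $\alpha,\beta,m$ and the bound on the price. The detector may even know $p$ up to relabeling. Example 3.2 shows that some such condition is needed.

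## 2 Trade-off among Model Distortion, Detection Ability and Robustness

### 2.1 Optimization over All Watermarks

The problem we study is
$$\text{minimize }\ \mathbb E D_{\rm kl}(q_K\|p)\quad\text{over all label-blind }(\alpha,\beta,m)\text{-watermarks}. \tag{1}$$
Both the detector and the watermarked model are decision variables.

We say that $q'_{K'}$ *matches* $q_K$ if
$$\mathbb E q'_{K'}=\mathbb E q_K\qquad\text{and}\qquad \mathbb E D_{\rm kl}(q'_{K'}\|p)\le\mathbb E D_{\rm kl}(q_K\|p)\ \text{ for every }p .$$

### 2.2 Red-Green Lists on Random Blocks

> **Algorithm 1. Block red-green detector**
>
> **Parameters:** integers $n,r$ and a threshold $h$. Put $N=rn$.
>
> 1. Assign each position independently and uniformly to one of $n$ blocks. Do this $r$ times independently, obtaining blocks $B_1,\dots,B_N$. Blocks may be empty.
> 2. For each $i$, give every possible content $k\in\mathcal V^{B_i}$ an independent fair sign $\sigma_i(k)$: $+1$ for green and $-1$ for red.
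> 3. Accept $y$ if $H(y):=\sum_{i=1}^N\sigma_i(y_{B_i})\ge h$.

The key consists of the blocks and signs, with the signs modeling a keyed hash. The *plain list* is the variant with $r=1$, $N=T$ and $B_t=\{t\}$.

Both detectors are label-blind. By Hoeffding's inequality their type I error is at most $e^{-h^2/(2N)}$. One substitution changes $H$ by at most $2r$, so for $a\ge0$,
$$H(y)\ge h+2ra\quad\Longrightarrow\quad y\text{ has margin greater than }a. \tag{2}$$

Given $\varepsilon$, we use
$$\ell=\max\{m,\kappa m^2/\lambda\},\quad n=\lceil\eta\ell\rceil,\quad r=\lceil L\lambda/n\rceil,\quad h=\sqrt{2N(1-\varepsilon)\lambda}. \tag{3}$$
The constants $\eta,L,\kappa$ depend only on $\varepsilon$ and are fixed in Appendix B.1. Nothing in (3) depends on the model or on the competing watermark.

### 2.3 Algorithm Analysis

**Theorem 2.1 (Universality).** For every $\varepsilon\in(0,1/2)$ there are $c,\alpha_0>0$ such that the following holds for all $\mathcal V,T,m,\beta$ and all $\alpha\le\alpha_0$. Algorithm 1 with parameters (3) has type I error at most $\alpha^{1-\varepsilon}$. Every label-blind $(\alpha,\beta,m)$-watermark is matched by a watermarked model for this detector whose output has margin greater than $cm$ with probability at least $1-\beta-\varepsilon$.

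When $m\gg\sqrt{T\lambda}$, blocks are unnecessary and the type I error is unchanged.

**Theorem 2.2 (Plain list).** Let $\alpha\in(0,1)$ and suppose $m':=m/100-2\sqrt{T\lambda}\ge0$. The plain list with $h=\sqrt{2T\lambda}$ has type I error at most $\alpha$. Every label-blind $(\alpha,\beta,m)$-watermark is matched by a watermarked model for this detector whose output has margin greater than $m'$ with probability at least $1-\beta-2\alpha$.

For small $m$ the plain list is not enough. If only $o(\sqrt T)$ fixed positions are random, no sampler of finite price can move its score by more than $o(\sqrt T)$, however much entropy those positions have.

Both theorems follow from two propositions. The first compares the detectors on every possible set of candidate texts. Write $A^\circ=\{y:d(y,A_K^c)\ge m\}$.

**Proposition 2.3.** Let $A_K$ be label-blind with type I error at most $\alpha$, and let $S\subseteq\mathcal V^T$.

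(a) In the setting of Theorem 2.1, the set $R=\{H\ge h+2rcm\}$ satisfies
$$\mathbb P(R\cap S\ne\emptyset)\ge\mathbb P(A^\circ\cap S\ne\emptyset)-\varepsilon .$$

(b) In the setting of Theorem 2.2, the set $R=\{H\ge h+2m'\}$ satisfies the same inequality with $2\alpha$ in place of $\varepsilon$.

The second turns such a comparison into a watermarked model, with no loss in distortion.

**Proposition 2.4.** Let $Q=Q(K)$ and $R=R(K')$ be random subsets of $\mathcal V^T$ with $\mathbb P(R\cap S\ne\emptyset)\ge\mathbb P(Q\cap S\ne\emptyset)-\varepsilon$ for all $S$. Then every $q_K$ is matched by some $q'_{K'}$ with $\mathbb E q'_{K'}(R)\ge\mathbb E q_K(Q)-\varepsilon$.

Taking $Q=A^\circ$ and using (2) proves Theorems 2.1 and 2.2.

**Remark.** The model $q'_{K'}$ is defined on whole sequences and may be expensive to sample. One case is easy. Suppose the competitor chooses among drafts generated without the key. By Proposition 2.3, choosing the greenest of the same drafts attains the stated error and margin guarantees.

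### 2.4 Exact Price for Independent Tokens

Let $p=p_1\otimes\dots\otimes p_T$. Let $G_t$ be the $p_t$-mass of a uniformly random green list of size $\gamma|\mathcal V|$. Define
$$\Lambda_t(\delta)=\max_{\gamma}\Big\{\mathbb E\log\big(1+(e^\delta-1)G_t\big)-\delta\gamma\Big\},\qquad P(\mu)=\sup_{\delta\ge0}\Big\{\delta\mu-\sum_{t=1}^T\Lambda_t(\delta)\Big\},$$
where $\gamma\in\{0,1/|\mathcal V|,\dots,1\}$. This is the dual of the program of Cai et al., averaged over the lists and optimized over their sizes: minimize the total KL divergence subject to a total increase $\mu$ in green probability.

**Theorem 2.5.** Let $p$ be a product distribution.

(a) Every label-blind $(\alpha,\beta,m)$-watermark has price at least $P\big((1-\alpha-\beta)m\big)$.

(b) Let $\mu=m+\sqrt{T\lambda/2}+\sqrt{T\log(1/\beta)/2}$, and suppose $P(\mu')<\infty$ for some $\mu'>\mu$. There is a label-blind $(\alpha,\beta,m)$-watermark of price $P(\mu)$. It draws an independent list at each position, possibly of random size, and adds one common bias $\delta$ to the green logits.

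Both arguments of $P$ are $(1+o(1))m$ when $\alpha,\beta\to0$ and $T\log(1/(\alpha\beta))=o(m^2)$. In this regime the token-by-token soft watermark asymptotically attains the frontier of (1). Lookahead, coding and other statistics give no improvement.

## 3 Discussions on Model Distortion and Robustness

### 3.1 Distortion as a Price for Robustness

Write $\mathrm{kl}$ for the binary KL divergence. Without edits, the sharp lower bound on the price is $\mathrm{kl}(1-\beta\|\alpha)$ (Hengzhi He et al., 2025), which does not grow with $T$. A constant edit rate forces a constant price per token.

**Proposition 3.1.** Let $\Delta=(1-\alpha-\beta)m/T\ge0$. On every model, every label-blind $(\alpha,\beta,m)$-watermark has price at least
$$T\min_{0\le\gamma\le1-\Delta}\mathrm{kl}(\gamma+\Delta\,\|\,\gamma)\ \ge\ 2\Delta^2T .$$

This minimization is the certainty-equivalent problem that Cai et al. use as an approximation when choosing $\gamma$. By Theorem 2.5, the bound is asymptotically attained on the uniform model with a large vocabulary.

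**Example 3.2.** Let $p$ be uniform on $M=\lceil\alpha^{-1}\log(1/\beta)\rceil$ texts at pairwise distance $T$. Mark each independently with probability $\alpha$, and accept anything at distance less than $T/2$ from a marked text. Output a marked text if there is one, and otherwise sample from $p$. This is an $(\alpha,\beta,\lceil T/2\rceil)$-watermark of price at most $\log M$. A detector that knows the actual texts therefore escapes Proposition 3.1, and for large $T$ no red-green list can match it at a constant edit rate.

### 3.2 Comparison with Other Criteria

Cai et al. contrast the KL divergence with log-perplexity and with marginal distortion-freeness. Theorems 2.1 and 2.2 hold for all three together. Since $\mathbb Eq'_{K'}=\mathbb Eq_K$, every key-independent quality score has the same distribution under both watermarks. In particular, a marginally distortion-free watermark, meaning $\mathbb Eq_K=p$, is replaced by another one. These statements concern one response. We do not claim to preserve cryptographic undetectability across many responses.

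### 3.3 Insertions and Deletions

An alignment search in the style of Kuditipudi et al. (2023) handles general edits at the same price and a smaller rate.

**Proposition 3.3.** In Theorem 2.2, suppose $m=\theta T\ge400\sqrt{T\lambda}$. The same watermarked model has a polynomial-time detector with type I error at most $\alpha$ that, with probability at least $1-\beta-2\alpha$, tolerates any $k=\lfloor c_0\theta^2T/\log(e/\theta)\rfloor$ insertions, deletions and substitutions. Here $c_0>0$ is an absolute constant.

## 4 Conclusion

Against substitutions by an attacker who knows the key, counting green blocks is near-optimal among label-blind detectors on every language model. For independent tokens, the soft red-green watermark is asymptotically optimal. Our general constants are not optimized and are far from practical. It remains open to find the best constants, an efficient sampler for dependent models, and a constant-factor comparison for insertions and deletions.

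## Appendix A. Related Literature

**Optimizing red-green lists.** Wouters (2023), Cai et al. (2024) and Wang et al. (2026) optimize within the red-green family. Gloaguen et al. (2026) derive many samplers from token-level programs with a fixed detector, and leave sequence-level and joint optimization aside. Zhao et al. (2023) prove edit robustness for a fixed list. Our theorems compare the family with all label-blind detectors and samplers.

**Optimizing over watermarks.** Huang et al. (2023), Hengzhi He et al. (2025) and Haiyun He et al. (2026) characterize optimal errors or distortion over general schemes. Huang et al. also express a robust version as a linear program. Francati et al. (2025) identify the limiting corruption rate $1-1/|\mathcal V|$. Closest in spirit is Lattimore (2026), who likewise models agnostic detection by permutation symmetry. He shows that Gumbel watermarking is near-optimal among sequential distortion-free schemes, for i.i.d. next-token distributions and without edits. We allow arbitrary dependence and lookahead, and control the price and the margin as well.

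**Methods.** Lemmas B.2 and B.3 belong to the theory of majorizing measures and Bernoulli processes (Talagrand, 1987; Bednorz and Latała, 2014). We prove the forms we need. The first uses chaining through relative entropy, as in Audibert and Bousquet (2007). The second adapts the planted-estimation argument of Zadik (2026), developed for Bernoulli processes by Liu and Zadik (2026), and uses an inequality of Kolchinsky and Tracey (2017).

Hashing random sets of coordinates goes back to work such as Kushilevitz et al. (2000). Boosting a second moment bound by concentration is due to Frieze (1990). The Gumbel representation of entropy is known (Maji et al., 2014). Proposition 3.1 is a watermarking form of transportation and isoperimetric inequalities (Marton, 1986; Harper, 1999).

## Appendix B. Proofs in Section 2

### B.1 Preliminaries

We write $\nu f$ for the mean of $f$ under $\nu$, and use three standard facts.

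- **Gibbs inequality.** For distributions $\mu,\nu$ on a finite set, $\mu f\le D_{\rm kl}(\mu\|\nu)+\log\nu e^f$.
- **Bounded differences.** Let $X$ be a function of $N$ independent variables, each of which can change it by at most 2. Then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2N/2}$, and each tail at distance $v$ from the mean has probability at most $e^{-v^2/(2N)}$.
- **Kolmogorov's lower bound** (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\eta>0$ there is $L(\eta)\ge2$ such that, whenever $L(\eta)\le x\le N/L(\eta)$, a sum of $N$ independent fair signs is at least $\sqrt{2Nx}$ with probability at least $e^{-(1+\eta)x}$.

The constants of Theorem 2.1 are
$$\eta=(\varepsilon/32)^2,\quad L=L(\eta),\quad \kappa=\min\{\eta/L,(\eta/1600)^2\},\quad c=\varepsilon\sqrt{\eta\kappa}/16 .$$
"Large $\lambda$" means larger than a constant depending only on $\varepsilon$. This determines $\alpha_0$.

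For the competing detector, put $F(y)=\min\{m,d(y,A_K^c)\}$. This function is 1-Lipschitz, vanishes off $A_K$, and equals $m$ exactly on $A^\circ$.

**Lemma B.1.** For all $y,y'$ and $t$, we have $\mathbb Ee^{t(F(y)-F(y'))}\le e^{t^2d(y,y')/2}$.

*Proof.* By label-blindness, $F$ has the law of $F\circ\pi$ for an independent uniform relabeling $\pi$. Condition on $F$ and on the permutations at positions where $y$ and $y'$ agree. Then $\pi y$ and $\pi y'$ have the same law, so $F(\pi y)-F(\pi y')$ has mean zero. It depends on $d(y,y')$ independent permutations, each of which changes it by at most 2. Apply bounded differences. ∎

### B.2 A Common Measure of Both Detectors

For a distribution $\nu$ on $\mathcal V^T$, define
$$\Phi(y,\theta)=-\log\sum_{y'}\nu(y')e^{-\theta d(y,y')},\qquad \Phi(\theta)=\sum_y\nu(y)\Phi(y,\theta),\qquad J(\nu)=\int_0^{1/2}\frac{\Phi(u^2)}{u^2}\,du .$$
The function $\Phi$ is concave with $\Phi(0)=0$, so the integrand is nonincreasing. We show that a large margin for any label-blind detector forces $J$ to be large, and that a large $J$ produces a large green count.

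**Lemma B.2.** Let $\ell\ge4\lambda$, and let $S$ lie within distance $\ell$ of a text $x$. Suppose the event $E=\{F(x)=0,\ \max_SF=m\}$ has probability at least $\alpha$. Then some distribution $\nu$ on $S$ satisfies
$$m\le\tfrac{25}4J(\nu)+4\sqrt{\lambda\ell}.$$

*Proof.* Let $Y$ be the first maximizer of $F$ on $S$, and let $\nu$ be its law given $E$. Put $u_j=2^{-j-1}$ and $t_j=\sqrt2u_j$. Choose $k\ge0$ with $\sqrt{\lambda/\ell}\le u_k<2\sqrt{\lambda/\ell}$.

Define the random distributions $\nu_j(y)\propto\nu(y)e^{-u_j^2d(Y,y)}$. They satisfy
$$D_{\rm kl}(\nu_j\|\nu)+u_j^2\,\nu_jd(Y,\cdot)=\Phi(Y,u_j^2). \tag{4}$$
We pass from $F(Y)$ to $F(x)$ through $\nu_0F,\dots,\nu_kF$. By the Lipschitz property and (4),
$$F(Y)-\nu_0F\le4\Phi(Y,1/4).$$

For $1\le j\le k$, put
$$W_j=\sum_{y,y'}\nu(y)\nu(y')e^{t_j(F(y)-F(y'))-u_j^2d(y,y')}.$$
Apply the Gibbs inequality to $\nu_{j-1}\otimes\nu_j$ against $\nu\otimes\nu$. The triangle inequality and (4) then give
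$$t_j(\nu_{j-1}F-\nu_jF)\le\Phi(Y,u_{j-1}^2)+\Phi(Y,u_j^2)+\log W_j .$$
Similarly, with $W'=\sum_y\nu(y)e^{t_k(F(y)-F(x))-u_k^2\ell}$,
$$t_k(\nu_kF-F(x))\le\Phi(Y,u_k^2)+u_k^2\ell+\log W' .$$

By Lemma B.1, each $W\in\{W_1,\dots,W_k,W'\}$ has mean at most 1. Hence $\mathbb E[\log W\mid E]\le\log(1/\mathbb P(E))\le\lambda$. Telescoping and taking expectations given $E$ yields
$$m\le4\Phi(1/4)+\frac3{\sqrt2}\sum_{j=0}^k\frac{\Phi(u_j^2)}{u_j}+\frac{3\lambda/u_k+u_k\ell}{\sqrt2}.$$
Monotonicity of the integrand gives $4\Phi(1/4)\le2J(\nu)$ and $\Phi(u_j^2)/u_j\le2\int_{u_j/2}^{u_j}\Phi(u^2)u^{-2}du$. The last term is at most $5\sqrt{\lambda\ell/2}<4\sqrt{\lambda\ell}$. Finally, $2+3\sqrt2<25/4$. ∎

Now fix the blocks. Let $\rho(y,y')$ be the number of blocks on which $y$ and $y'$ differ. For nonempty $S$, let $b(S)=\mathbb E\max_SH$, with the expectation over the signs. The rows $\sigma_i(\cdot)$ are independent, so bounded differences gives, for either sign,
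$$\mathbb P\big(\pm(\max\nolimits_SH-b(S))\ge v\big)\le e^{-v^2/(2N)}. \tag{5}$$

**Lemma B.3.** For a distribution $\nu$ on $S$, put $X(y,s)=\sum_{y'}\nu(y')(1-s^2/4)^{\rho(y,y')}$. Then
$$b(S)\ge\frac14\int_0^1\sum_y\nu(y)\log\frac1{X(y,s)}\,\frac{ds}{s^2}.$$

*Proof.* Draw $Y\sim\nu$. Given $Y$, draw independent signs, where $\sigma_i(Y_{B_i})$ has mean $s_i$ and all others are fair. Put
$$\varphi=\mathbb E\max\nolimits_SH-\sum_is_i,\qquad I=I(Y;\sigma).$$
Along the diagonal $s_i\equiv s$, we have $\varphi(0)=b(S)$, $\varphi(1)=0$ and $I(0)=0$. We compare the partial derivatives of $\varphi$ and $I$.

Fix $i$, and let $w$ be the posterior law of $Y_{B_i}$ given the other rows. Conditionally on those rows, row $i$ has density $1+s_iW$ with respect to fair signs, where $W=\sum_kw_k\sigma_i(k)$. Let $\mathbb E_0,\mathbb P_0$ refer to a fair row $i$. Then
$$-\partial_i\varphi=1-\mathbb E\,\mathbb E_0[W\max\nolimits_SH].$$

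Let $a$ be the content of block $i$ in the first maximizer of $H$ on $S$. Changing $\sigma_i(k)$ from $+1$ to $-1$ lowers the maximum by at most 2, and does not lower it unless $a=k$ before the change. Thus $\mathbb E_0[\sigma_i(k)\max_SH]\le2\mathbb P_0(a=k,\ \sigma_i(k)=1)$, and
$$\mathbb E_0[W\max\nolimits_SH]\le2\,\mathbb E_0\big[w_a\mathbf 1\{\sigma_i(a)=1\}\big]\le w_{\max}+\tfrac12(1-w_{\max}).$$
For the last step, bound the bracket by $w_{\max}$ if a fixed heaviest content is green, and by the total weight of the other green contents otherwise. Since $1-\|w\|_2^2\le2(1-w_{\max})$, we get
$$-\partial_i\varphi\ge\tfrac14\,\mathbb E(1-\|w\|_2^2). \tag{6}$$

By the chain rule, the only part of $I$ that depends on $s_i$ is $I(Y;\sigma_i\mid\sigma_{-i})$. Expanding $(1+x)\log(1+x)$ and using the symmetry of $W$ under $\mathbb E_0$ gives
$$I(Y;\sigma_i\mid\sigma_{-i})=\mathbb E\sum_{j\ge1}\frac{s_i^{2j}(1-\mathbb E_0W^{2j})}{2j(2j-1)} .$$
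We have $1-W^{2j}\le j(1-W^2)$ and $\mathbb E_0W^2=\|w\|_2^2$. Therefore $\partial_iI\le\frac{s_i}{1-s_i^2}\mathbb E(1-\|w\|_2^2)$. Summing over $i$ and using (6) gives $I'(s)\le-4s\varphi'(s)/(1-s^2)$. Hence
$$\int_0^1\frac{I(s)}{s^2}ds=\int_0^1I'(s)\frac{1-s}{s}ds\le-4\int_0^1\varphi'(s)\,ds=4b(S).$$

It remains to bound $I(s)$ from below for $s<1$. Let $\mathcal L_y=\prod_i(1+s\sigma_i(y_{B_i}))$ be the likelihood of $y$. The Gibbs inequality, applied to the posterior of $Y$ with $f(y)=\frac12\log\mathcal L_y$, gives
$$I(s)\ge-\mathbb E\log\sum_{y'}\nu(y')\sqrt{\mathcal L_{y'}/\mathcal L_Y}.$$
Given $Y=y$, the square root has mean
$$\Big(\frac{1+\sqrt{1-s^2}}2\Big)^{\rho(y,y')}\le(1-s^2/4)^{\rho(y,y')}.$$
Jensen's inequality now gives $I(s)\ge-\sum_y\nu(y)\log X(y,s)$. ∎

### B.3 Proof of Proposition 2.3

**Proof of Part (b).** We may assume that $A^\circ$ meets $S$ with probability at least $2\alpha$. Fix any text $x$. Since $\mathbb P(F(x)>0)\le\alpha$, the event in Lemma B.2 has probability at least $\alpha$. The condition $m'\ge0$ implies $T\ge4\lambda$, so that lemma applies with $\ell=T$.

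For the plain list $\rho=d$, so $-\log X(y,s)\ge\Phi(y,s^2/4)$. Also $\int_0^1\Phi(s^2/4)s^{-2}ds=J(\nu)/2$. The two lemmas give
$$b(S)\ge J(\nu)/8\ge(m-4\sqrt{T\lambda})/50 .$$
By (5), with probability at least $1-\alpha$,
$$\max\nolimits_SH-h\ge b(S)-2\sqrt{2T\lambda}\ge m/50-3\sqrt{T\lambda}\ge2m'.\qquad∎$$

**Proof of Part (a).** We may assume that $A^\circ$ meets $S$ with probability at least $\varepsilon$. We show that $R$ then meets $S$ with probability at least $1-\varepsilon$.

Let $S_0$ be a maximal subset of $S$ with pairwise distances at least $\ell$. The clusters $S_x=\{y\in S:d(x,y)<\ell\}$, for $x\in S_0$, cover $S$.

*Case 1: $|S_0|>\varepsilon/(2\alpha)$.* Here many texts have nearly independent scores. Define $s>0$ by $s^2N/2=(1-\varepsilon/4)\lambda$. Since $N\ge L\lambda$, we have $s\le1$. For large $\lambda$, Kolmogorov's bound gives
$$\vartheta:=\mathbb P(H(y)\ge sN)\ge e^{-s^2N/2-\eta\lambda}.$$
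This probability depends neither on $y$ nor on the blocks $B$. Let $Z$ count the $y\in S_0$ with $H(y)\ge sN$. For large $\lambda$,
$$\mathbb E[Z\mid B]=|S_0|\vartheta\ge\tfrac\varepsilon2e^{(\varepsilon/4-\eta)\lambda}\ge1 .$$

Take distinct $y,y'\in S_0$ and write $\rho=\rho(y,y')$. The sum $H(y)+H(y')$ consists of $2\rho$ independent signs and $N-\rho$ further independent signs counted twice. Chernoff's bound with parameter $s$ gives
$$\mathbb P\big(H(y)\ge sN,\ H(y')\ge sN\mid B\big)\le e^{-s^2\rho}\le\vartheta^2e^{2\eta\lambda}e^{s^2(N-\rho)} .$$

Within one partition, $j\ge1$ specified blocks avoid all positions where $y$ and $y'$ differ with probability at most $(1-1/n)^{j\ell}\le\eta^j$. The last inequality is trivial if $n=1$. Otherwise $n\le2\eta\ell$, and it follows from $e^{-1/(2\eta)}\le\eta$. Expanding the product over blocks and using independence of the partitions,
$$\mathbb Ee^{s^2(N-\rho)}\le\big(1+\eta(e^{s^2}-1)\big)^N\le e^{2\eta s^2N}\le e^{4\eta\lambda}.$$

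Thus the ratio $\mathbb E[Z^2\mid B]/\mathbb E[Z\mid B]^2$ has mean at most $1+e^{6\eta\lambda}$. For large $\lambda$, Markov's inequality bounds it by $e^{7\eta\lambda}$ with probability at least $1-\varepsilon/2$. For such blocks, Cauchy–Schwarz gives $\mathbb P(\max_SH\ge sN\mid B)\ge e^{-7\eta\lambda}$. The upper tail in (5) then forces
$$b(S)\ge sN-\sqrt{14\eta N\lambda}.$$
By the lower tail, except with probability $e^{-\eta\lambda}\le\varepsilon/2$,
$$\max\nolimits_SH\ge\sqrt{2N\lambda}\big(1-\varepsilon/4-4\sqrt\eta\big)\ge h+\tfrac\varepsilon8\sqrt{2N\lambda}.$$

It remains to check that $\sqrt{2N\lambda}/r\ge\sqrt{\eta\kappa}\,m$. If $r=1$, this follows from $N\ge\eta\kappa m^2/\lambda$. If $r>1$, then $N\le2L\lambda$, so
$$\sqrt{2N\lambda}/r=n\sqrt{2\lambda/N}\ge\eta m/\sqrt L\ge\sqrt{\eta\kappa}\,m .$$
Hence $\max_SH\ge h+2rcm$ with probability at least $1-\varepsilon$.

*Case 2: $|S_0|\le\varepsilon/(2\alpha)$.* Here the competitor gains its margin inside one cluster. With probability at least $\varepsilon/2$, the set $A^\circ$ meets $S$ while $A_K$ misses $S_0$. So some $x\in S_0$ satisfies
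$$\mathbb P\big(F(x)=0,\ \max\nolimits_{S_x}F=m\big)\ge\frac{\varepsilon}{2|S_0|}\ge\alpha .$$
Because $F$ is 1-Lipschitz, this forces $\ell>m$. Therefore $\sqrt{\lambda\ell}=\sqrt\kappa\,m$ and $\ell>\lambda/\kappa\ge4\lambda$. It follows that $n\ge L\lambda$, so $r=1$ and $N=n\le\ell$. Lemma B.2 gives a distribution $\nu$ on $S_x$ with
$$J(\nu)/8\ge(m-4\sqrt{\lambda\ell})/50 . \tag{7}$$

We next show that random blocks retain a fixed fraction of $J(\nu)$. Take $y,y'\in S_x$ at distance $d<2\ell$, and reveal the blocks of their differing positions in turn. The $j$-th position enters a new block with conditional probability at least $1-(j-1)/n$. Put $\tau=\eta/4$. Since $\min\{d,n\}\ge\eta d/2$, for $z\in(0,1]$ we have
$$\mathbb Ez^{\rho(y,y')}\le e^{-(1-z)\min\{d,n\}/2}\le e^{-\tau(1-z)d}.$$
Concavity of $v\mapsto v^\tau$ then gives $\mathbb EX(y,s)\le e^{-\tau\Phi(y,s^2/4)}$.

Consider the shortfall $\xi(y,s)=\big(\tau\Phi(y,s^2/4)+\log X(y,s)\big)_+$. Markov's inequality gives $\mathbb P(\xi>v)\le e^{-v}$, so $\mathbb E\xi\le1$. Also $\xi\le\Phi(y,s^2/4)\le s^2\ell$. Hence
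$$\Xi:=\int_0^1\sum_y\nu(y)\xi(y,s)\frac{ds}{s^2}\quad\text{satisfies}\quad\mathbb E\,\Xi\le\int_0^\infty\min\{\ell,s^{-2}\}\,ds=2\sqrt\ell .$$
For $\lambda\ge\varepsilon^{-2}$, we have $\Xi/4\le\sqrt{\lambda\ell}$ with probability at least $1-\varepsilon/2$. For such blocks, Lemma B.3 gives
$$b(S)\ge\tau J(\nu)/8-\sqrt{\lambda\ell}.$$
By (5), $\max_SH\ge b(S)-\sqrt{2\lambda\ell}$ except with probability $\alpha\le\varepsilon/2$. Combining this with (7) and $h\le\sqrt{2\lambda\ell}$,
$$\max\nolimits_SH-h\ge\frac{\tau m}{50}-4\sqrt\kappa\,m\ge\frac{\tau m}{100}\ge2cm.\qquad∎$$

### B.4 Proof of Proposition 2.4

For a distribution $\nu$ on $\mathcal V^T$, the max-flow min-cut theorem gives
$$\max\mathbb P(Y\in Q)=\min_S\big\{\nu(S^c)+\mathbb P(Q\cap S\ne\emptyset)\big\}, \tag{8}$$
where the maximum is over couplings of $Y\sim\nu$ with $Q$. By hypothesis, replacing $Q$ by $R$ lowers this value by at most $\varepsilon$, for every $\nu$. To control the price, we apply this fact conditionally on the sampler's private randomness.

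Let $g=(g_y)_{y\in\mathcal V^T}$ be independent standard Gumbel variables, shifted to have mean zero and independent of $K$. For every distribution $q$, the maximizer of $g_y+\log q(y)$ has law $q$, and the maximum has mean zero. Realize the old output as $Y=\arg\max_y\{g_y+\log q_K(y)\}$. Then
$$\mathbb Eg_Y=\mathbb E\,\mathrm{Ent}(q_K).$$

Given $g$, the set $Q$ still has its original law. Let $\nu_g$ be the conditional law of $Y$. For each $g$, couple $R$ with a text $Y'\sim\nu_g$ so as to maximize $\mathbb P(Y'\in R)$. Choosing the optimal coupling of least Euclidean norm makes this measurable in $g$. By (8),
$$\mathbb P(Y'\in R\mid g)\ge\mathbb P(Y\in Q\mid g)-\varepsilon .$$
In the resulting joint law, $R$ is independent of $g$, and $(g,Y')$ has the law of $(g,Y)$.

Let $q'_{K'}$ be the conditional law of $Y'$ given $R=R(K')$. Then $\mathbb Eq'_{K'}=\mathbb Eq_K$ and $\mathbb Eq'_{K'}(R)\ge\mathbb Eq_K(Q)-\varepsilon$. Since $g$ is independent of $R$,
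$$\mathbb E\big[g_{Y'}+\log q'_{K'}(Y')\big]\le\mathbb E\max_y\big\{g_y+\log q'_{K'}(y)\big\}=0 .$$
Therefore $\mathbb E\,\mathrm{Ent}(q'_{K'})\ge\mathbb Eg_{Y'}=\mathbb Eg_Y=\mathbb E\,\mathrm{Ent}(q_K)$.

The old price equals $\mathbb E[-\log p(Y)]-\mathbb E\,\mathrm{Ent}(q_K)$, and likewise for the new one. The first terms agree because $Y$ and $Y'$ have the same law. So the new price is no larger. ∎

### B.5 Proof of Theorem 2.5

**Proof of Part (a).** Let $f$ be 1-Lipschitz on $\mathcal V^T$, with uniform average $\bar f$. We claim that for $\delta>0$ and a uniform relabeling $\pi$,
$$\mathbb E_\pi\log\sum_yp(y)e^{\delta f(\pi y)}\le\delta\bar f+\sum_t\Lambda_t(\delta). \tag{9}$$

For $T=1$, shift $f$ into $[0,1]^{\mathcal V}$. The left side minus $\delta\bar f$ is convex in $f$, so it is largest at the indicator of a set, which is a green list. That maximum is $\Lambda_1(\delta)$.

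For $T>1$, fix $\pi_T$. The function
$$z\mapsto\delta^{-1}\log\sum_kp_T(k)e^{\delta f(z,\pi_Tk)}$$
is 1-Lipschitz on $\mathcal V^{T-1}$. Apply the induction hypothesis to it. Then average over $\pi_T$, using the case $T=1$ for each $z$. This proves (9).

Now $\mathbb EF(Y)\ge(1-\beta)m$ and $\mathbb E\bar F\le\alpha m$. The Gibbs inequality, label-blindness and (9) give
$$\delta(1-\beta)m\le\mathbb ED_{\rm kl}(q_K\|p)+\delta\alpha m+\sum_t\Lambda_t(\delta).$$
Optimize over $\delta$. ∎

**Proof of Part (b).** Since $P(\mu')<\infty$, the objective defining $P(\mu)$ tends to $-\infty$ as $\delta\to\infty$. Its right derivative at zero is $\mu>0$. So it has a maximizer $\delta\in(0,\infty)$, and $\mu\in\sum_t\partial\Lambda_t(\delta)$.

Each $\Lambda_t$ is a finite maximum of smooth convex functions. The derivative of the function indexed by $\gamma$ is
$$\mathbb E\frac{e^\delta G_t}{1+(e^\delta-1)G_t}-\gamma ,$$
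which is the expected increase in green probability. We can therefore randomize $\gamma_t$ over the maximizing sizes, independently across positions, so that the expected increases $\mu_t$ sum to $\mu$. The expected KL divergence at position $t$ is $\delta\mu_t-\Lambda_t(\delta)$, so the price is $P(\mu)$.

Accept when the green count is at least $\sum_t\mathbb E\gamma_t+\sqrt{T\lambda/2}$. The green indicators are independent both for a fixed text and under the watermark. Their sum has mean $\sum_t\mathbb E\gamma_t$ in the first case and $\sum_t\mathbb E\gamma_t+\mu$ in the second. By Hoeffding's inequality, the type I error is at most $\alpha$, and the watermarked count exceeds the threshold by at least $m$ with probability at least $1-\beta$. Each substitution lowers the count by at most one. ∎

## Appendix C. Proofs in Section 3

### C.1 Proof of Proposition 3.1

For any $p$, Jensen's inequality bounds the left side of (9) by its value for the uniform model. The proof of Theorem 2.5(a) then bounds the price below by $T\sup_{\delta\ge0}\{\delta\Delta-\Lambda(\delta)\}$, where
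$$\Lambda(\delta)=\max_{\gamma\in[0,1]}\{\log(1+(e^\delta-1)\gamma)-\delta\gamma\}.$$
This is the convex conjugate of $v\mapsto\min_\gamma\mathrm{kl}(\gamma+v\|\gamma)$. That function is even, lower semicontinuous, and convex by the joint convexity of $\mathrm{kl}$. Biconjugation gives the first bound, and Pinsker's inequality gives the second. ∎

### C.2 Proof of Proposition 3.3

Here $m'\ge m/200$. The construction in Theorem 2.2 therefore gives $H(Y)\ge h+m/100$ with probability at least $1-\beta-2\alpha$. Take $c_0\le1/200$, so that $k\le m/200$. If $k=0$, Theorem 2.2 already suffices, so assume $k\ge1$.

Accept a text of length at most $T+k$ if some order-preserving assignment of $T-k$ of its tokens to $T-k$ distinct positions has total sign at least $h+m/200$. Dynamic programming finds the best assignment. After $k$ edits, at least $T-k$ tokens of $Y$ survive in order, and any $T-k$ of them have total sign at least $H(Y)-k$. So the edited text is accepted.

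For a fixed text there are at most $\binom Tk\binom{T+k}{2k}\le(eT/k)^{3k}$ assignments. By Hoeffding's inequality, each passes with probability at most
$$e^{-(h+m/200)^2/(2T)}\le\alpha e^{-\theta^2T/80000}.$$
Finally, $3k\log(eT/k)\le3c_0\big(3+\log(1/c_0)\big)\theta^2T\le\theta^2T/80000$ for a small absolute $c_0$. A union bound gives type I error at most $\alpha$. ∎
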